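# Derivation of Bounds on Variables from Separable Inequality Constraints Taken Two at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Fourier method of Hamed and McCormick seeks bounds on variables by two operations: adding two separable inequalities, and replacing one separable inequality by a separable consequence. We ask which bounds these operations can reach when no bounds are given in advance. Suppose the terms of the constraints are continuous, and monotone near each end of the real line. We prove that finitely many operations come arbitrarily close to any bound which survives a positive relative and absolute tolerance in the constraints. For almost all coefficients and right hand sides they therefore come arbitrarily close to every valid bound. Neither the tolerance nor the monotonicity can be dropped. In particular, for every $k$ there is a separable quadratic system with a nonempty bounded feasible set whose variables cannot all be bounded by separable inferences from $k$ inequalities at a time.

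**Key words.** Nonconvex, Fourier, separable constraints, bounds on variables, aggregation.

## 1. Introduction

Branch and bound methods for nonconvex programs generally start from a bounded box. Hamed and McCormick [11] proposed to find one by extending Fourier's elimination method. They first bring the constraints to the separable form

$$\sum_{j=1}^n g_{ij}(x_j)\le b_i,\qquad i=1,\dots,m,\quad x\in\mathbb R^n. \tag{1.1}$$

Their subsequent steps can all be expressed by two operations on separable inequalities.

*Addition.* From $F\le0$ and $G\le0$, form $F+G\le0$.

*Replacement.* From $F\le0$, form a separable inequality $G\le0$ which holds wherever $F\le0$ does.

Positive scaling is a replacement. So are the substitution of a lower bound for a term and the *ad hoc* transformations of [11, Section 4.3], such as passing from $x^2\le y^2+1$ to $|x|\le|y|+1$. We call an inequality *derivable* if finitely many operations produce it from (1.1).

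The replacements in [11] are found case by case. This paper asks whether suitable ones always exist. If the constraints bound a variable, is some bound derivable?

Call a function *eventually monotone* if it is continuous on $\mathbb R$ and, for some $R$, monotone on each of $(-\infty,-R]$ and $[R,\infty)$. For $\epsilon>0$ let $S_\epsilon$ be the set of points satisfying

$$\sum_j g_{ij}(x_j)\le b_i+\epsilon\Big(1+\sum_j|g_{ij}(x_j)|\Big),\qquad i=1,\dots,m. \tag{1.2}$$

For eventually monotone terms we show that if $x_p\le U$ on some $S_\epsilon$, then $x_p\le U'$ is derivable for every $U'>U$ (Theorem 4.1). No convexity or growth condition is required. For almost all coefficients and right hand sides, the feasible set itself can take the place of $S_\epsilon$ (Theorem 4.2). Without the tolerance, or without the monotonicity, the result is false, even if one may draw any separable conclusion from a fixed number of inequalities at once (Theorem 5.3).

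The closest earlier work falls into four groups.

1. *Bound tightening.* Belotti [2] combines pairs of linear inequalities, and Domes and Neumaier [8] aggregate nonlinear constraints. See the survey [16].
2. *Completeness theorems.* Chvátal [6] showed that linear combinations and rounding suffice for bounded integer programs. Bodur *et al.* [4] study the cuts implied by a single aggregated row. Gao, Avigad and Clarke [10] decide nonlinear systems up to a tolerance, on bounded domains. The Positivstellensatz [17] needs no bounds, but it concerns polynomials and uses nonseparable multipliers.
3. *Maxima in place of sums.* Fourier's method extends to max-plus inequalities [1].
4. *Proof complexity.* Semantic cutting planes [9] allow any linear consequence of two inequalities in 0–1 variables. Hrubeš and Pudlák [12] simulate monotone gates with many inputs by additions and unary gates, at a cost which grows with the size of the domain.

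We know of no earlier completeness theorem for the two operations on nonconvex separable systems with unrestricted variables. On a compact box an enumeration of cases would do. On $\mathbb R^n$, one inequality has to serve at infinitely many scales.

Section 2 shows how to merge infinitely many derivations of bounded depth into one. Section 3 supplies the bound on depth, and Section 4 deduces the main theorems. The counterexamples occupy Section 5, and Section 6 is a summary.

## 2. Combining Derivations

In Sections 2 and 3 the point $x$ ranges over a product $D=D_1\times\dots\times D_n$ of nonempty sets. A separable inequality is $\sum_j f_j(x_j)\le0$ with arbitrary real functions $f_j$. Continuity is restored in Section 4.

Fix a system of $m\ge1$ separable constraints. A separable inequality has *rank* $0$ if it follows from a single constraint. It has rank at most $d+1$ if it follows from $F+G\le0$, where $F\le0$ and $G\le0$ have rank at most $d$. Rank depends only on the condition which an inequality expresses. It does not increase when we pass to a consequence, strengthen a constraint, or restrict $D$ to a smaller product. The system has a *refutation of rank* $d$ if $1\le0$ has rank at most $d$.

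### 2.1. EXCLUDING BOXES

A *box* is any product $X=\prod X_j\subseteq D$. The condition $x\notin X$ is the separable inequality $\sum_j 1_{X_j}(x_j)\le n-1$. If it has rank at most $d$, we say that $X$ is *excluded at rank* $d$. The first lemma is a form of the usual simulation of resolution by cutting planes [7].

LEMMA 2.1. *If a box $X$ is covered by $r$ boxes excluded at rank $d$, then $X$ is excluded at rank $d+n2^r$.*

*Proof.* If two boxes differ in only one factor, the sum of their inequalities fails throughout their union. The union is thus excluded at one rank higher. Divide each $X_j$ into at most $2^r$ classes, according to membership in the $j$th factors of the covering boxes. Each product of classes lies in a covering box. Merge these products one coordinate at a time. QED.

LEMMA 2.2. *Let $D$ be finite. If the system restricted to a box $X$ has a refutation of rank $d$, then $X$ is excluded at rank $d$ in $D$.*

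*Proof.* Extend a separable function $F$ on $X$ to a function $F^M$ on $D$ by giving its $j$th term the value $-M$ outside $X_j$. For large $M$, the inequality $F^M\le0$ says that $x\notin X$ or $F(x)\le0$. This preserves implications, and $F^M+G^M=(F+G)^{2M}$. QED.

### 2.2. MERGING INFINITELY MANY REFUTATIONS

Let each $D_j$ be partitioned into *layers* $D_j^0,D_j^1,\dots$, where $D_j^t$ is finite, possibly empty, for $t\ge1$. For $t\ge1$ let subsets $W_j^t\subseteq D_j^t$ be given. For nonempty $T\subseteq\{1,\dots,n\}$ put

$$Q(t,T)=\{x:\ x_j\in W_j^t\text{ for }j\in T,\quad x_j\in D_j^0\cup\dots\cup D_j^{t-1}\text{ for }j\notin T\}.$$

These boxes are disjoint. Let $u=(u_j)$ be a family of real functions, with $u_j$ defined on $\bigcup_tW_j^t$. Denote by $[u]$ the condition

$$\sum_{j\in T}u_j(x_j)\le0\quad\text{whenever }x\in Q(t,T).$$

LEMMA 2.3. *Suppose that the $i$th constraint implies $[u^i]$, for $i=1,\dots,m$. Suppose also that on every nonempty product $\prod_{j\in T}W_j^t$ the system*

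$$\sum_{j\in T}u^i_j(x_j)\le0,\qquad i=1,\dots,m, \tag{2.1}$$

*has a refutation of rank $d$. Then the condition that $x$ lies in no $Q(t,T)$ is a separable inequality of rank at most $n(3d+n+m+2)$.*

*Proof.* Write $[u]_T$ for the condition $[u]$ imposed only on the boxes $Q(t,T')$ with $T'\subseteq T$.

We first express $[u]_T$ as a separable inequality. Put $f_j=0$ on $D_j^0$. For $j\in T$ put $f_j=M_t(u_j-\delta_t)$ on $W_j^t$. On all remaining points of layer $t\ge1$ put $f_j=-M_tK_t$. Take $\delta_t>0$ small and $K_t$ large. If $t\ge1$ is the highest layer occupied by a coordinate of $x$, that layer contributes to $\sum f_j(x_j)$ an amount $M_t\sigma$. Here $\sigma$ lies in a finite set of nonzero numbers, and is positive exactly when $[u]_T$ fails. If the positive numbers $M_t$ grow fast enough, the lower layers cannot alter the sign.

For two families $u,v$ we can choose common parameters so that $2\delta_t,2K_t,M_t$ also serve for $u+v$. Hence *one addition yields $[u+v]_T$ from $[u]_T$ and $[v]_T$.*

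Let $E_T$ be $[u]_T$ with all $u_j=1$. It excludes the boxes $Q(t,T')$ with $T'\subseteq T$, and $E_\emptyset$ has rank $0$. Suppose $E_{T\setminus\{k\}}$ has rank at most $r$ for each $k\in T$. It suffices to show that $E_T$ has rank at most $r+3d+n+m+2$.

*Step 1.* Call a family $c$ *balanced* if $c_j$ equals a constant $c_j^t$ on $W_j^t$ and $\sum_{j\in T}c_j^t=0$ for every $t$. Then $[c]_T$ has rank at most $r+n$.

Indeed, by distributing each negative entry among the positive ones, write $c=\sum_{k\in T}c^{(k)}$ on $T$, where $c^{(k)}$ is balanced and nonnegative outside position $k$. The sum of $c^{(k)}$ over any $T'\subseteq T$ containing $k$ is at most zero. So $[c^{(k)}]_T$ follows from $E_{T\setminus\{k\}}$.

*Step 2.* Suppose that $\sum_Tu_j\le0$ implies $\sum_Tv_j\le0$ on each product $\prod_TW_j^t$. If $[u]_T$ has rank at most $r'$, where $r'\ge r+n$, then $[v]_T$ has rank at most $r'+2$.

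To see this, fix $l\in T$. Put $\gamma_l=1-|T|$ and $\gamma_j=1$ for the other $j\in T$. The sum of the $\gamma_j$ is zero over $T$ and nonzero over each nonempty proper subset. Let $c_j^t=L_t\gamma_j$ with $L_t$ large. On $Q(t,T')$ with $T'\subsetneq T$, the sums for $u+c$ and $v+c$ have the same sign. Therefore $[u+c]_T$ implies $[v+c]_T$. So we add $[c]_T$ to $[u]_T$, make this replacement, and add $[-c]_T$.

*Step 3.* Suppose that on each nonempty product $\prod_TW_j^t$ the inequality $\sum_Tv_j\le0$ has rank at most $e$ relative to (2.1). Then $[v]_T$ has rank at most $r+n+m+2+3e$.

For $e=0$ the inequality in layer $t$ follows from some constraint $i(t)$ of (2.1). Let $u$ agree with $u^{i(t)}$ in layer $t$. It is a sum of $m$ families, each obtained by setting one $u^i$ to zero in certain layers. The corresponding conditions have rank $0$, so $[u]_T$ has rank at most $m$. Apply Step 2.

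For $e>0$ the inequality in each layer follows from the sum of two of rank at most $e-1$. Collect these into families $u'$ and $u''$. Apply the induction hypothesis to both, add, and use Step 2.

Finally take $e=d$ and $v_j=1$. QED.

## 3. Refuting Monotone Systems on Finite Sets

Now let each $D_j$ be finite and totally ordered. A *monotone system* consists of constraints $A_i(x)\le B_i(x)$, where

$$A_i=\alpha_i+\sum_{j\in P_i}h_{ij}(x_j),\qquad B_i=\beta_i+\sum_{j\in N_i}h_{ij}(x_j).$$

Here $\alpha_i,\beta_i\ge0$, the sets $P_i,N_i$ are disjoint, and the $h_{ij}$ are positive and nondecreasing. Put $V_i=P_i\cup N_i$. A *$\theta$-solution* is a point with $A_i\le\theta B_i$ for all $i$.

THEOREM 3.1. *For all $n,m$ and $\theta>1$ there is a number $d$ such that every monotone system with $m$ constraints, at most $n$ variables and no $\theta$-solution has a refutation of rank $d$.*

The point is that $d$ depends neither on the functions nor on the sizes of the sets $D_j$.

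*Proof.* Define the *weight* of the system as $q=2\sum_i|V_i|+|\{i:\alpha_i+\beta_i>0\}|$. It is at most $(2n+1)m$. We use induction on $q$, for all $\theta$ simultaneously. Systems of weight zero have solutions, so that case is vacuous. Below, "bounded" means bounded in terms of $n,m,q,\theta$.

Put $\rho=\theta^{1/4}$, and let $\Sigma_\rho$ be the weaker system $A_i\le\rho B_i$. Call a pair $(A',B')$ of nonnegative numbers *close* to a nonnegative pair $(A,B)$ if $|A-A'|+|B-B'|\le n\eta(A+B)$. Fix $\eta\in(0,1)$, depending only on $n$ and $\theta$, so small that for close pairs and $1\le\lambda\le\theta$,

$$A\le\lambda B\ \Rightarrow\ A'\le\rho\lambda B',\qquad A'\le\lambda B'\ \Rightarrow\ A\le\rho\lambda B. \tag{3.1}$$

In each of the following two situations a box $X$ is excluded at bounded rank, even from $\Sigma_\rho$.

*Simplification.* There is a monotone system of smaller weight with $(A_i',B_i')$ close to $(A_i,B_i)$ throughout $X$. Then $A_i'\le\rho^2B_i'$ follows on $X$ from the $i$th constraint of $\Sigma_\rho$. By (3.1), a $\rho$-solution of these new constraints in $X$ would be a $\theta$-solution of the original ones. Apply the induction hypothesis and Lemma 2.2.

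*Freezing.* For some $i$, some $j\in V_i$ and some $\mu>0$, we have $h_{ij}\le\mu$ and $A_i+B_i\ge\eta\mu$ throughout $X$. Divide $X_j$ into at most $\lceil\eta^{-2}\rceil$ parts on which $h_{ij}$ varies by at most $\eta^2\mu$. On each resulting box, replacing $h_{ij}$ by its minimum is a simplification. Apply Lemma 2.1.

CASE (i). $\kappa=\alpha_i+\beta_i>0$ for some $i$.

If $V_i$ is empty, the constraint is either false, which is a refutation, or can be changed to $0\le0$, which lowers the weight. Otherwise choose $j\in V_i$. On the box where $h_{ij}\le\kappa/\eta$, freezing applies. On the complementary box, deleting $\alpha_i$ and $\beta_i$ is a simplification. Lemma 2.1 completes this case.

CASE (ii). All $\alpha_i$ and $\beta_i$ vanish.

Discard the variables which occur in no constraint. Define initial segments $C_j^s$ of $D_j$, starting with $C_j^0=D_j$. If all $C_j^s$ are nonempty, with largest elements $a_j^s$, put

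$$\mu_i^s=\min_{j\in V_i}h_{ij}(a_j^s),\qquad C_k^{s+1}=\{y\in C_k^s:\ h_{ik}(y)\le\eta\mu_i^s\text{ whenever }k\in V_i\}.$$

Since $a_k^s\notin C_k^{s+1}$, there is a first $L$ for which some $C_k^L$ is empty. The *depth* $s_j(y)$ of $y\in D_j$ is the largest $s\le L$ with $y\in C_j^s$. Put $s(x)=\min_js_j(x_j)$, so that $s(x)\le L-1$. Depth has two properties.

(a) *If $j,k\in V_i$ and $s_k(x_k)\ge s_j(x_j)+2$, then $h_{ik}(x_k)\le\eta h_{ij}(x_j)$.*

With $s=s_j(x_j)+1$ we have $x_j>a_j^s$ and $x_k\in C_k^{s+1}$. Thus $h_{ik}(x_k)\le\eta\mu_i^s\le\eta h_{ij}(x_j)$.

(b) *Each box $X(s,k)=\{x:s(x)=s_k(x_k)=s\}$ is excluded from $\Sigma_\rho$ at bounded rank.*

We may assume $0\le s<L$. The least element $y\in D_k$ of depth $s$ satisfies $h_{ik}(y)>\eta\mu_i^s$ for some $i$. Hence $A_i+B_i\ge\eta\mu_i^s$ on the box. An index $j$ attaining the minimum in $\mu_i^s$ has $h_{ij}\le\mu_i^s$ on the box. So freezing applies.

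For a nonempty set $T$ of variables, let $A_i^T,B_i^T$ be the sums $A_i,B_i$ restricted to $j\in T$. A *partial solution* is a point $z\in\prod_TD_j$ with $A_i^T(z)\le\rho^2B_i^T(z)$ for all $i$. Let $s^*$ be the least value of $\max_{j\in T}s_j(z_j)$ over all $T$ and all partial solutions. Put $s^*=L$ if there are none.

By Lemma 2.1 it suffices to cover $D$ with boundedly many boxes excluded at bounded rank. We do so in three parts.

PART ONE. (Points with $s(x)\ge s^*+2$.) These form a box $Y$. If it is nonempty, there is a partial solution $z$, on a set $T$, attaining $s^*$. Change the constraints with $V_i\cap T\ne\emptyset$ to $0\le0$. This lowers the weight.

Suppose the reduced system had a $\theta$-solution $x\in Y$. Replace its coordinates in $T$ by $z$. The retained constraints are unaffected. For the others, $(A_i^T,B_i^T)$ is close to $(A_i,B_i)$ by (a), so $A_i\le\rho^3B_i$. We would have a $\theta$-solution of the whole system, which is impossible. The induction hypothesis and Lemma 2.2 therefore exclude $Y$.

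PART TWO. (Points with $s^*-n\le s(x)\le s^*+1$.) These lie in at most $n(n+2)$ of the boxes in (b).

PART THREE. (Points with $s(x)<s^*-n$.) We use shifted families of gaps, as in Kolmogorov's superposition theorem [14]. Fix $e\in\{s^*-n,\dots,s^*\}$ and put $e_t=e-(t-1)(n+1)$. Layer $0$ consists of the values of depth greater than $e$. Layer $t\ge1$ consists of those with depth in $[e_t-n,e_t]$, and $W_j^t$ of those with depth in $[e_t-n,e_t-1]$.

On $Q(t,T)$ each variable outside $T$ is deeper by at least two than each variable in $T$. By (a) and (3.1), the $i$th constraint implies $A_i^T\le\rho B_i^T$ there; this is trivial when $V_i\cap T=\emptyset$. In other words it implies $[u^i]$, where

$$u_j^i=h_{ij}\ \ (j\in P_i),\qquad u_j^i=-\rho h_{ij}\ \ (j\in N_i),\qquad u_j^i=0\ \ (j\notin V_i). \tag{3.2}$$

The system (2.1) has no $\rho$-solution, since that would be a partial solution with all depths less than $s^*$. If $T$ omits a variable, this system has smaller weight and the induction hypothesis refutes it. Otherwise it is $\Sigma_\rho$, on a product covered by at most $n^2$ boxes $X(s,k)$. Then (b) and Lemma 2.1 refute it at bounded rank.

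Lemma 2.3 now excludes, at bounded rank, each box

$$Z(e,k)=\{x:\ s_k(x_k)<e,\quad s_j(x_j)\not\equiv e \pmod{n+1}\text{ for all }j\},$$

because every point of this box lies in some $Q(t,T)$. The depths of the coordinates of a point miss at least one of the $n+1$ residues. So the boxes $Z(e,k)$, at most $n(n+1)$ in number, cover the points of this part. QED.

## 4. Finding Bounds on Unrestricted Variables

The results are stated for upper bounds. Lower bounds follow on changing the sign of a variable.

### 4.1. BOUNDS WHICH SURVIVE A TOLERANCE

THEOREM 4.1. *Let the $g_{ij}$ be eventually monotone, let $\epsilon>0$, and suppose that $x_p\le U$ on $S_\epsilon$. Then $x_p\le U'$ is derivable from (1.1) for every $U'>U$. All functions in the derivation can be taken continuous.*

*Proof.* We may assume $\epsilon<1$. After an increasing homeomorphism of the real line, applied to each variable, we may also assume that $U'=0$ and that each $g_{ij}$ varies by at most $\epsilon/(4n)$ between consecutive integers. We first work on $\mathbb Z^n$ with the system

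$$\sum_jg_{ij}(x_j)\le b_i+\epsilon/2,\qquad i=1,\dots,m. \tag{4.1}$$

Let $\xi\in[-\infty,\infty]^n$ have $\xi_p\ge0$. Steps 1 and 2 find a neighborhood of $\xi$ whose integer points form a box excluded from (4.1). By compactness and Lemma 2.1, the condition $x_p<0$ then has finite rank on $\mathbb Z^n$. Step 3 returns to $\mathbb R^n$.

Put $J=\{j:|\xi_j|=\infty\}$. Each $g_{ij}$ has a finite or infinite limit at $\xi_j$. Let $P_i$ and $N_i$ be the sets of $j$ for which the limit is $+\infty$ and $-\infty$ respectively. Put $V_i=P_i\cup N_i\subseteq J$. For $j\in V_i$ the function $h_{ij}=|g_{ij}|$ is, near $\xi_j$, positive and nondecreasing in $|x_j|$. Define $A_i^T$ and $B_i^T$ as the sums of the $h_{ij}$ over $P_i\cap T$ and $N_i\cap T$, and put $\rho=\sqrt{1+\epsilon}$.

If a constraint with $V_i=\emptyset$ has a left hand side whose limit exceeds $b_i+\epsilon/2$, it excludes a neighborhood of $\xi$ by itself. We may therefore assume that all constraints with $V_i=\emptyset$ satisfy (1.2) near $\xi$.

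*Step 1.* For $K\subseteq J$ let $I(K)=\{i:V_i\subseteq K\}$. Call a nonempty $K$ *blocked* if, for each nonempty $T\subseteq K$, the system

$$A_i^T\le\rho^2B_i^T,\qquad i\in I(K), \tag{4.2}$$

has no real solution in some neighborhood of $(\xi_j)_{j\in T}$. We claim that a blocked set exists. The argument removes sets of variables in turn, much as algorithms for temporal constraints do [3].

Suppose no set is blocked. Starting from $K_1=J$, choose a nonempty $T_l\subseteq K_l$ for which (4.2) has solutions tending to $(\xi_j)_{j\in T_l}$, and put $K_{l+1}=K_l\setminus T_l$. This partitions $J$ into sets $T_1,\dots,T_r$, with $r=0$ if $J$ is empty. Put $x_j=\xi_j$ for $j\notin J$. Choose such solutions on $T_r,T_{r-1},\dots,T_1$, in that order.

Consider a constraint with $V_i\ne\emptyset$, and let $l$ be least with $V_i\cap T_l\ne\emptyset$. Then $i\in I(K_l)$. The indices in $V_i\cap T_l$ contribute to $\sum_j(g_{ij}-\epsilon|g_{ij}|)$ the amount

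$$(1-\epsilon)A_i^{T_l}-(1+\epsilon)B_i^{T_l}\le-\epsilon B_i^{T_l}.$$

This tends to $-\infty$ along the solutions, since $A_i^{T_l}+B_i^{T_l}\to\infty$ and $A_i^{T_l}\le\rho^2B_i^{T_l}$. Every other term is already fixed or is bounded near $\xi$. The choice on $T_l$ can thus be made so that all such constraints satisfy (1.2). We obtain points of $S_\epsilon$ in every neighborhood of $\xi$, contrary to $\xi_p\ge0>U$.

*Step 2.* Let $K$ be blocked. Call a value of $x_j$ *forward* if $j\in K$ and the value has the sign of $\xi_j$. Take $R_0>0$ so large that $|\xi_j|<R_0$ for $j\notin J$, and that on forward values of modulus exceeding $R_0$ the $h_{ij}$ are positive and monotone and no system (4.2) has a solution.

Given an unbounded sequence $R_0<R_1<\cdots$, assign a *height* to each value $y$ of $x_j$. It is $0$ if $|y|\le R_0$, or if $j\in J\setminus K$ and $y$ has the sign of $\xi_j$. Otherwise it is the number $s$ with $R_{s-1}<|y|\le R_s$.

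Suppose the variables in $T$ are forward with height at least $s+2$, and all others have height at most $s$. For $i\in I(K)$, the terms with $j\notin V_i\cap T$ are bounded in terms of $R_s$. (For $j\in J\setminus K$ this uses $j\notin V_i$.) So (4.1) gives $A_i^T\le B_i^T+H_s$, where $H_s$ does not depend on $R_{s+1}$. Choose $R_{s+1}$ so large that

$$H_s\le\frac{\rho-1}{\rho+1}\,h_{ij}(y)$$

for all $i\in I(K)$, $j\in V_i$ and forward $y$ with $|y|>R_{s+1}$. It follows that $A_i^T\le\rho B_i^T$, trivially so if $V_i\cap T=\emptyset$.

Fix $e\in\{1,\dots,n+1\}$ and put $e_t=e+(t-1)(n+1)$. Layer $0$ consists of the integers of height less than $e$. Layer $t\ge1$ consists of those with height in $[e_t,e_t+n]$, and is finite. Let $W_j^t$ consist of the forward integers with height in $[e_t+1,e_t+n]$.

Define $u^i$ by (3.2) for $i\in I(K)$, and put $u^i=0$ otherwise. We have just shown that the $i$th constraint of (4.1) implies $[u^i]$. When values are ordered by modulus, the systems (2.1) are monotone and have no $\rho$-solution. Theorem 3.1 refutes them at a rank independent of $t$, so Lemma 2.3 applies.

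Let $X$ be the box of integer points such that $|x_j|<R_0$ for $j\notin J$, while for $j\in J$ the coordinate $x_j$ has the sign of $\xi_j$ and $|x_j|>R_{n+1}$. Let $X_e\subseteq X$ be the box in which no variable of $K$ has height congruent to $e$ modulo $n+1$. Every point of $X_e$ lies in some $Q(t,T)$, so $X_e$ is excluded. The boxes $X_e$ cover $X$, and Lemma 2.1 excludes $X$.

*Step 3.* For a separable function $G$ on $\mathbb Z^n$ and $\delta>0$ put

$$G^\delta(x)=\max\{G(\lfloor y\rfloor):\ \|y-x\|_\infty\le\delta\},\qquad x\in\mathbb R^n,$$

with rounding in each coordinate. This function is separable. If $\delta'<\delta$, some continuous separable function lies between $G^{\delta'}$ and $G^\delta$. To obtain it, average each term of $G^{(\delta+\delta')/2}$ over an interval of radius $(\delta-\delta')/2$.

Put $\delta_r=1/(r+1)$. When $G\le0$ has rank at most $r$ relative to (4.1), choose a continuous separable $\tilde G$ with $G^{\delta_{r+1}}\le\tilde G\le G^{\delta_r}$. We show by induction on $r$ that $\tilde G\le0$ is derivable from (1.1) with continuous functions.

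If $x$ satisfies a constraint of (1.1) and $\|y-x\|_\infty\le1$, then $\lfloor y\rfloor$ satisfies the corresponding constraint of (4.1). This settles $r=0$. Next let $G\le0$ follow from $F_1+F_2\le0$, where both summands have rank at most $r-1$. If $\tilde F_1(x)+\tilde F_2(x)\le0$, then $(F_1+F_2)(\lfloor y\rfloor)\le0$ whenever $\|y-x\|_\infty\le\delta_r$. Hence $\tilde G(x)\le G^{\delta_r}(x)\le0$.

Apply this to an inequality $G\le0$ expressing $x_p<0$ on $\mathbb Z^n$. Then $\tilde G\le0$ implies $\lfloor x_p\rfloor<0$, and a last replacement gives $x_p\le0$. QED.

### 4.2. BOUNDS FOR ALMOST ALL COEFFICIENTS

THEOREM 4.2. *Fix eventually monotone functions $g_{ij}$. For Lebesgue almost all $(c,b)\in\mathbb R^{mn}\times\mathbb R^m$ the system*

$$\sum_jc_{ij}g_{ij}(x_j)\le b_i,\qquad i=1,\dots,m,$$

*has the following property. For every $p$ and every real $U'$ greater than the supremum of $x_p$ on the feasible set, $x_p\le U'$ is derivable with continuous functions.*

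*Proof.* For $\sigma\in\{-1,1\}^{mn}$ let $Z_\sigma$ be the set where $\sigma_{ij}g_{ij}(x_j)\ge0$ for all $i,j$. For rational $U$ let $\Omega=\Omega(\sigma,p,U)$ be the set of $(c,b)$ admitting a feasible point in $Z_\sigma$ with $x_p>U$.

This set is stable under addition of the orthant $C=\{(c,b):\sigma_{ij}c_{ij}\le0,\ b_i\ge0\}$. So $\overline\Omega+\operatorname{int}C\subseteq\operatorname{int}\Omega$. A line with direction in $\operatorname{int}C$ therefore meets the boundary of $\Omega$ at most once, and by Fubini's theorem the boundary has measure zero.

Let $(c,b)$ lie on none of these countably many boundaries. Choose a rational $U<U'$ exceeding the supremum of $x_p$. Then $(c,b)$ lies outside $\overline{\Omega(\sigma,p,U)}$ for every $\sigma$. Within $Z_\sigma$, the set $S_\epsilon$ is the feasible set for the data $c_{ij}-\epsilon|c_{ij}|\sigma_{ij}$ and $b_i+\epsilon$. The finitely many sets $Z_\sigma$ cover $\mathbb R^n$, so $x_p\le U$ on $S_\epsilon$ for small $\epsilon$. Apply Theorem 4.1. QED.

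## 5. Bounded Systems from Which a Bound Cannot Be Derived

We now allow a stronger rule. A *$k$-derivation* is a finite sequence of separable inequalities, with arbitrary real terms, each of which is a constraint or follows from at most $k$ earlier members. Every derivation by addition and replacement is a $2$-derivation.

### 5.1. SEPARABLE INEQUALITIES ON SPARSE SETS

The first lemma uses the extraction of rapidly varying subsequences, a device found in Bukh and Matoušek [5] and in Jin and Tomon [13].

LEMMA 5.1. *For all $n$ and $L$ there is an $M$ with the following property. Let $H$ be a set of $M$ real numbers, and let $L$ separable inequalities be given on $H^n$. Then $H$ has an $n$-element subset on whose permutations each inequality is always true, always false, or equivalent to one of*

$$\max_{j\in P}x_j<\max_{j\in N}x_j,\qquad \min_{j\in P}x_j>\min_{j\in N}x_j, \tag{5.1}$$

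*with $P,N$ disjoint and nonempty.*

*Proof.* We shrink $H$ a bounded number of times, using Ramsey's theorem.

Each term $f$ can be made constant or strictly monotone. In the latter case, color triples $a<b<c$ according to whether $|f(c)-f(b)|\ge|f(b)-f(a)|$. On a homogeneous set, either the distance of $f$ from its first value at least doubles at each step, or its distance from its last value at least halves. Drop the ends and thin the set. Each inequality now reads $\gamma+\sum u_j(x_j)\le0$, where each nonzero $u_j$ has a fixed sign and $|u_j|$ either grows at every step, or decays at every step, by a factor of at least $n+1$.

Next arrange that for $a\ne b$ the comparison of $|u_j(a)|$ with $|u_l(b)|$ depends only on whether $a<b$, and that its comparison with $|\gamma|$ is independent of $a$. Keep every second element, omitting the ends. Moving an argument to a discarded neighbor changes no comparison. So at a point with distinct coordinates any two nonzero terms, counting $\gamma$, differ in modulus by a factor of at least $n+1$. The largest term determines the sign of the sum.

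Say that one term dominates another if it is larger in modulus for both orders of the arguments. The largest term is always undominated. If all terms vanish, or only one is undominated, the truth value is constant. If neither of two nonzero terms dominates the other, then either both grow and the larger argument wins, or both decay and the smaller argument wins. In the remaining case, therefore, the undominated terms all grow or all decay. Let $P$ and $N$ index the positive and negative ones. This gives (5.1), or a constant truth value if one of the sets is empty. QED.

Now let $k\ge2$, and let $x_0,\dots,x_{2k-1}$ range over the permutations of $2k$ distinct numbers. Call a condition *wide* if it is always true, or is one of

$$x_0<\max_{j\in N}x_j,\qquad x_0>\min_{j\in N}x_j,\qquad N\subseteq\{1,\dots,2k-1\},\quad|N|\ge k.$$

LEMMA 5.2. *If a condition of one of the kinds in Lemma 5.1 follows from at most $k$ wide conditions, then it is wide.*

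*Proof.* Wide conditions depend only on which variables lie above $x_0$. We claim that the premises can be satisfied with any prescribed set $Z$ of at most $k-1$ of the other variables below $x_0$. By symmetry, the same is then true with $Z$ above $x_0$.

Enlarge $Z$ to size $k-1$, and let $Z'$ be its complement in $\{1,\dots,2k-1\}$. Placing $Z$ below $x_0$ and $Z'$ above it satisfies every wide condition except $x_0>\min_{Z'}x_j$. If that is a premise, at most $k-1$ premises involve a maximum. For each of them place one member of $N\cap Z'$ above $x_0$, and place all other variables below. At most $k-1$ variables are above $x_0$, so every premise holds. This proves the claim.

In particular the conclusion is not always false. By symmetry it remains to treat $\max_Px_j<\max_Nx_j$. If $P$ contained some $j\ne0$, we could place $x_j$ above $x_0$ and make it the largest coordinate. So $P=\{0\}$. If $|N|<k$, we could place $N$ below $x_0$. So $|N|\ge k$. QED.

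### 5.2. THE EXAMPLES

THEOREM 5.3. *Let $k\ge2$. There is a system (1.1) of each of the following kinds, with a nonempty bounded feasible set, in which one variable receives no upper bound from any $k$-derivation:*

(a) *a system in $4k$ variables whose terms are polynomials of degree at most two;*

(b) *a system in $2k$ variables whose terms are analytic and for which $S_{1/3}$ is bounded.*

*Proof.* Throughout, $j$ runs from $0$ to $2k-1$, and $N$ runs over the $k$-element subsets of $\{1,\dots,2k-1\}$.

For each system and every $M$ we give a set $H$ of $M$ arbitrarily large numbers such that, on $H^{2k}$, each constraint follows from a wide condition. This suffices. Given a $k$-derivation of an upper bound, take $M$ from Lemma 5.1, and then take $H$ so far out that the bound is false throughout $H^{2k}$. On the permutations supplied by that lemma, every member of the derivation is wide, by Lemma 5.2 and induction. But no wide condition is always false.

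(a) Take the constraints

$$w_j^2-z_j^2=1,\qquad w_j\ge0,\qquad z_j\ge0,\qquad w_j\le w_0^2,$$

$$2k(w_0+z_0)\le\sum_{j\in N}(w_j+z_j)+3k,\qquad 2k(w_0-z_0)\le\sum_{j\in N}(w_j-z_j), \tag{5.2}$$

with each equation written as two inequalities. Put $x_j=w_j+z_j$. The first three constraints say that $x_j\ge1$ and $w_j-z_j=1/x_j$. The point with $x_0=2$ and all other $x_j=1$ is feasible.

At a feasible point there is a set $N$ on which $x_j\ge x_0$ throughout, or one on which $x_j\le x_0$ throughout. The former contradicts the second inequality of (5.2). The latter gives $x_0\le3$ by the first. Hence $w_0\le3$ and $0\le z_j\le w_j\le9$.

Substituting $w_j=(x_j+1/x_j)/2$ and $z_j=(x_j-1/x_j)/2$ turns every separable inequality into one separable in $x$. Let $H=\{R(2k)^s:1\le s\le M\}$. For large $R$ the constraints preceding (5.2) hold throughout $H^{2k}$. The two inequalities (5.2) follow from $x_0<\max_Nx_j$ and $x_0>\min_Nx_j$ respectively. So no upper bound on $w_0$ can be derived.

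(b) Put $h_\pm(y)=\exp(y(2\pm\sin y))$, so that $h_+(y)h_-(y)=e^{4y}$. Take the constraints, with both signs,

$$-x_j\le0,\qquad e^{4x_j}-2e^{4x_0}\le0\quad(j\ge1),\qquad 9k\,h_\pm(x_0)-\sum_{j\in N}h_\pm(x_j)\le9k.$$

The origin is feasible. On $S_{1/3}$ we have $x_j\ge-1/2$ and $e^{4x_j}\le4e^{4x_0}+1/2$, so it suffices to bound $x_0$ above. Suppose $x_0\ge0$. Then $e^{4x_j}\le9e^{4x_0}$, and for each $j\ge1$ we have $h_\pm(x_j)\le3h_\pm(x_0)$ for at least one sign. One sign serves throughout some set $N$. For this sign, (1.2) gives

$$6k\,h_\pm(x_0)\le4k\,h_\pm(x_0)+9k+1/3.$$

Hence $e^{x_0}\le h_\pm(x_0)<5$.

Let $H$ consist of $M$ equally spaced points spanning $[2\pi R,\,2\pi R+1/8]$, where $R$ is a large integer. The first two groups of constraints hold on $H^{2k}$, since $e^{1/2}<2$. The derivative of $\log h_\pm$ is $2\pm\sin y\pm y\cos y$. So for large $R$, from each point of $H$ to the next, $h_+$ grows and $h_-$ decays by a factor of at least $9k$. The remaining constraints then follow from wide conditions, and no upper bound on $x_0$ can be derived. QED.

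## 6. Summary and Conclusions

For eventually monotone terms, addition and replacement reach, to any accuracy, every bound which holds on a relaxed set $S_\epsilon$. For almost all coefficients and right hand sides they reach every valid bound to any accuracy. Theorem 5.3(a) shows that the tolerance is needed even for quadratic constraints, and Theorem 5.3(b) shows that the monotonicity is needed even with a tolerance. Increasing the number of premises to any fixed $k$ repairs neither failure.

The positive results are existence theorems. They give no practical estimate of the length of a derivation, and the derivations do not eliminate the variables in a fixed order. The pairs of inequalities which represent equations, such as those introduced in separating a factorable program [15], do not have generic coefficients. For such systems one must use Theorem 4.1 and check its hypothesis.

It remains to find out whether, for polynomial terms, a small explicit family of replacements is enough in Theorem 4.1.
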